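# On the Hardness of Reconstructing Training Data from ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the training data be read from the weights of a network that was trained from scratch? Known attacks rely on knowing the initialization, making it small, or erasing it. Is this a weakness of the attacks, or is a secret initialization a real obstacle?

We show that it is a computational obstacle. We study two-layer ReLU networks of polynomial width, trained by gradient descent from standard Gaussian initialization on $d$-bit inputs. Under the Learning with Errors assumption, after $T$ steps on $n$ examples, an efficient attacker learns only $O(T^2(n+\sqrt d)\log d)$ bits about a training input, even if it knows all the others. Exhaustive search, on the same weights, recovers every input up to sign once the width is a large enough polynomial.

The bound holds at every inverse-polynomial precision of the weights if the target is orthogonal to the other inputs. For arbitrary data and width $m$, it holds down to precision $\mathsf{poly}(n,T)\cdot m^{-1/3}$, and the exponent $1/3$ is optimal.

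# 1 Introduction

Trained networks can reveal their training examples. Haim et al. [11] recovered training images from weights alone, using an initialization smaller than the standard one. Buzaglo et al. [4] handled standard initialization by adding weight decay. Loo et al. [14] proved full recovery at infinite width, but their attacker needs the initial weights or an earlier checkpoint. Wang, Lee and Lei [19] gave an efficient attack on a gradient taken at known random weights.

These results leave out the most basic case, in which the initialization has its usual scale and only the final weights are published. Balle, Cherubin and Hayes [2], following a suggestion of McMahan, found experimentally that reconstruction degrades when the initialization is unknown. To our knowledge, no efficient provable attack and no computational lower bound was known in this case.

## 1.1 Our Question

- *Can an efficient algorithm reconstruct training inputs from the final weights of a sufficiently wide network, without knowing its initialization?*

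**Our Result.** The answer is no, under a standard cryptographic assumption.

**Theorem** (informal). *Assume Learning with Errors (LWE) is hard. Train a two-layer ReLU network of sufficiently large polynomial width $m$ for $T\le d^{0.01}$ steps on $n\le d^{0.9}$ uniformly random $d$-bit inputs. Publish the weights with precision $(n^5T^2/m)^{1/3}$. Then*

- *exhaustive search recovers every input exactly, up to sign; but*
- *no efficient attacker finds a vector with constant correlation to the first input, even given the other inputs and all labels.*

**Our Contribution.**

- We prove a gap between statistical and efficient reconstruction for ordinary gradient descent. Neither the initialization nor the data contains any planted cryptographic structure.
- We determine the exponent of the precision at which this protection ends.
- We show how LWE can hide a *single* thin defect in a Gaussian distribution. The usual reductions produce periodic defects.

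## 1.2 Other Related Works

Reconstruction is also understood for random features [13, 18] and univariate maximum-margin networks [17], and the role of weight decay is studied in [21]. Refael et al. [15] show that the maximum-margin equations alone need not identify the data. Bounds against all attackers follow from differentially private training [2, 9]. The effect of initialization on privacy is studied empirically in [12] and for noisy training in [20]. These limits are information-theoretic, so they cannot apply when the weights determine the data.

Our proof uses three ideas from cryptography. The lossy form of LWE is due to Goldwasser et al. [7]. The passage from LWE to Gaussian samples comes from continuous LWE [3, 10]. Mixing different periods by rejection sampling appears in the hardness of learning with Massart noise [5]. Continuous LWE has also been used to plant backdoors by tampering with the initialization [8]. Our initialization is honest.

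# 2 Notations and Preliminaries

All asymptotics are as $d\to\infty$, and $\mathsf{negl}$ means $d^{-\omega(1)}$. The parameters $n,m,T,N,1/\eta,1/\rho$ below are bounded by fixed polynomials in $d$, on which hidden constants may depend. The letter $C$ denotes absolute constants. *Efficient* means computed by circuits of polynomial size. Reals are handled with polynomially many bits, and a real function is efficiently computable if it can be efficiently approximated to any inverse-polynomial accuracy.

We write $\varphi,\Phi$ for the standard Gaussian density and distribution function. For a function, $\|\cdot\|$ is the Gaussian $L^2$ norm, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. A *likelihood ratio* is a density with respect to the standard Gaussian. We write $u_E$ for the projection of $u$ on a subspace $E$.

## 2.1 Network and Training

The inputs $x_1,\dots,x_n\in\{\pm1/\sqrt d\}^d$ are the rows of a matrix $X$, and the labels are $y_j\in\{\pm1\}$. For even $m$ and $a_k=(-1)^k$, let
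$$f(W;x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\max\{\langle w_k,x\rangle,0\}.$$
We draw $w_k^{(0)}\sim\mathcal N(0,I_d)$ independently and run $T$ steps of gradient descent on the logistic loss:
$$w_k^{(t+1)}=w_k^{(t)}+a_k\sum_{j=1}^n c_{t,j}\mathbf 1_{\langle w_k^{(t)},x_j\rangle>0}\,x_j,\qquad c_{t,j}=\frac{\eta\,y_j\,p_{t,j}}{\sqrt m}.\tag{2.1}$$
Here $p_{t,j}$ is $1/(1+e^{y_jf(W^{(t)};x_j)})$, rounded up to a multiple of $1/N$. We assume $\eta\|X\|_{\mathrm{op}}\le1$, so $\eta\le1$. The weights are released with *precision* $\rho\in(0,\frac12]$:
$$\widehat w_k=\lambda w_k^{(T)}+\rho\,\xi_k,\qquad\lambda=\sqrt{1-\rho^2},$$
where the $\xi_k$ are independent standard Gaussians. Anyone can increase $\rho$ by rescaling and adding more noise. We put
$$\tau=T/\sqrt m,\qquad\Delta=\tau\sqrt n,\qquad\gamma_0=\sqrt d\log d.$$

Let $\mathcal C$ be the set of $T\times n$ arrays whose entries are multiples of $\eta/(N\sqrt m)$ of size at most $\eta/\sqrt m$. Then $\log|\mathcal C|=O(nT\log d)$. For a *fixed* $c\in\mathcal C$, recursion (2.1) with $a_k=1$ sends a starting point $w$ to some $w+D_c(w)$, never moving it farther than $\Delta$. Let $L_c$ be the likelihood ratio of $\lambda(w+D_c(w))+\rho\xi$ for independent standard Gaussians $w,\xi$. It depends only on the projection on $V=\mathrm{span}(x_1,\dots,x_n)$. Let $\mathbb P_c$ be the law of $m$ independent rows with likelihood ratios $L_{a_kc}$.

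**Fact 2.1.** *For every $c$ and every set $A$, we have $\Pr[\text{training uses }c\text{ and }\widehat W\in A]\le\mathbb P_c(A)$. The components of the $\widehat w_k$ orthogonal to $V$ are standard Gaussians, independent of the coefficients used and of the components in $V$.*

*Proof.* If training uses $c$, then $w_k^{(T)}=w_k^{(0)}+D_{a_kc}(w_k^{(0)})$. Substitute this and drop the condition. For the second claim, training neither reads nor changes the components orthogonal to $V$. □

## 2.2 Attackers and Assumption

We use the informed attacker of [2]. All labels and $x_2,\dots,x_n$ are fixed and known. The *target* $x=x_1$ is drawn from an arbitrary prior. Put $E=\mathrm{span}(x_2,\dots,x_n)$.

**Definition 2.2.** *The release* leaks at most $K$ bits *if, for every efficient attacker $\mathcal A$ and efficient predicate $\mathsf{Win}$,*
$$\Pr[\mathsf{Win}(\mathcal A(\widehat W),x)]\le2^K\pi_0+\mathsf{negl},\qquad\text{where }\pi_0=\sup_{\widehat x}\Pr_x[\mathsf{Win}(\widehat x,x)].$$

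**Assumption 2.3** (LWE). *Fix any $A>0$. Let $\nu=\ell^{-A}$, and let $Q\in[\sqrt\ell/\nu,2\sqrt\ell/\nu]$ be prime. For a uniform secret $s\in\mathbb Z_Q^\ell$, consider samples $(b,\langle b,s\rangle/Q+e\bmod1)$, with $b$ uniform in $\mathbb Z_Q^\ell$ and $e\sim\mathcal N(0,\nu^2)$. Circuits of size $\mathsf{poly}(\ell)$ distinguish these from uniform samples with only negligible advantage.*

This is polynomial hardness with polynomial modulus. By Regev [16], it follows from the worst-case quantum hardness of approximating the shortest independent vectors problem within polynomial factors.

# 3 Our Results

**Theorem 1** (hardness). *Under Assumption 2.3, the release leaks at most*
$$K=O\big(T^2(n+\sqrt d)\log d\big)$$
*bits in each of the following cases:*

*(a) the data are arbitrary and $\rho^3\ge n^5T^2/m$;*

*(b) the target is always orthogonal to $E$, $m\ge T^2d\log^3d$, and $\rho$ is any inverse polynomial.*

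For a uniform target and a fixed unit vector $\widehat x$, Hoeffding's inequality gives $\Pr[|\langle\widehat x,x\rangle|\ge t]\le2e^{-dt^2/2}$. So in case (a), efficient attackers achieve correlation at most $2\sqrt{K/d}$, except with negligible probability.

For an instance of (b), split the coordinates into $n$ blocks of even length. Take known inputs that are constant on each block, and a target that is uniform among vectors balanced on each block. This multiplies $\pi_0$ by at most $(d+1)^n$, so the correlation is again $O(\sqrt{K/d})$.

*Remark* 3.1. Case (b) also covers weights released without Gaussian noise, by stochastic rounding to any inverse-polynomial grid. The roundings of $W^{(T)}$ and $\widehat W$ can be coupled to differ with probability $\rho\cdot\mathsf{poly}(d)$, so the additive error is $d^{-A}$ for any chosen constant $A$.

The next theorem shows that the obstacle is computational.

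**Theorem 2** (exhaustive search). *Suppose no two inputs are equal or opposite, $n\le d^{0.9}$, $T,1/\eta\le d^{0.01}$, $\rho\le d^{-2}$ and $m\ge n^5T^2d^6$. Then an algorithm given only $\widehat W$ outputs $\{\pm x_1,\dots,\pm x_n\}$ in time $2^d\mathsf{poly}(d)$, with probability $1-\mathsf{negl}$.*

For $n=2$ and $T=1$, Theorem 1(a) applies when $\rho\ge(32/m)^{1/3}$. This exponent cannot be improved.

**Theorem 3** (optimal exponent). *Let $n=2$, $T=1$, $\eta=\frac12$, and fix $\varepsilon\in(0,\frac1{12}]$. Suppose $m\ge d^{2/\varepsilon}$, $\rho\le m^{-1/3-\varepsilon}$ and $\langle x,x_2\rangle\notin\{0,\pm1\}$. Then an efficient informed attacker outputs $x$ or $-x$ with probability $1-\mathsf{negl}$.*

**Main Technical Theorems.** Theorem 1 is the combination of the next two theorems. Throughout, $\gamma$ is uniform on $[\gamma_0,2\gamma_0]$.

**Definition 3.2.** *A* periodic model with error $\chi$ *is a family of functions $H_c$ and $q_{c,\gamma}$, for $c\in\mathcal C$, that do not depend on the target and satisfy the following for some $P=\mathsf{poly}(d)$.*

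1. *$H_c:E\to(0,\infty)$ has Gaussian mean $1$.*
2. *$q_{c,\gamma}:\mathbb R\to[1/P,P]$ is $P$-Lipschitz, has period $1/\gamma$, and has average $1$ over a period. Both $q_{c,\gamma}$ and $\bar q_c=\mathbb E_\gamma q_{c,\gamma}$ are efficiently computable.*
3. *For every $c$ and every possible target $x$, the function $R_c(u)=H_c(u_E)\,\bar q_c(\langle u,x\rangle)$ satisfies $\mathbb E[(L_c-R_c)^2/R_c]\le\chi$ under the standard Gaussian.*

**Theorem 4.** *Under Assumption 2.3, if there is a periodic model with error $\chi$, the release leaks at most $O(m\chi+(nT+\sqrt d)\log d)$ bits.*

**Theorem 5.** *In both cases of Theorem 1 there is a periodic model with error $O(\tau^2(n+\gamma_0))$.*

**An Open Question.** Theorem 3 uses a known training input. We do not know whether non-orthogonal data, at precision finer than $m^{-1/3}$, is safe from efficient attackers who know none of it.

## 3.1 Conclusion

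A secret initialization can make reconstruction infeasible while the data remains in the weights. Our bound is informative when $T^2(n+\sqrt d)\log d\ll d$, and it concerns one trained hidden layer without weight decay. It does not prevent membership inference, since testing a given candidate is easy.

# 4 Proof Sketch

**One thin defect.** The gradient of an example $x$ moves only the neurons on one side of the hyperplane $x^\perp$. This leaves a gap or an overlap, of mass $O(\tau)$, in the distribution of the neurons. Exhaustive search finds this defect.

**Making it periodic.** Repeat the defect along the direction $x$ with period $1/\gamma$, using a new random $\gamma$ for each neuron. The central copy never moves, while the other copies average out. The error has squared norm $O(\tau^2\gamma_0)$ per neuron. Summed over $m$ neurons it is $O(T^2\gamma_0)$, which does not depend on the width.

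**Hiding the phases.** A periodic defect depends on $x$ only through phases $\gamma\langle u,x\rangle\bmod1$. Under LWE, Gaussian vectors can be replaced by indistinguishable ones whose phases are all determined by a short hash of $x$. Our simulator knows $x$ and runs the true training algorithm. The large factor $2^K$ enters only in the analysis after this replacement, which is why polynomial hardness suffices.

# 5 Appendix Roadmap

Appendix A constructs the replacement vectors. Appendices B and C prove Theorems 4 and 5. Appendices D and E prove Theorems 2 and 3.

# Appendix

# A Lossy Gaussian Samples

We use the following consequence of Poisson summation: a Gaussian with standard deviation at least $\log d$, reduced modulo $1$, has density $1\pm\mathsf{negl}$.

**Lemma A.1.** *Assume LWE and let $P'=\mathsf{poly}(d)$. There are a random key $M$, a hash $\mathcal H_M(x)$ of $O(\sqrt d\log d)$ bits, a function $\theta$, and a source of triples $(\gamma,g,b)$, i.i.d. given $M$ and with $\gamma$ uniform on $[\gamma_0,2\gamma_0]$, such that:*

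*(i) polynomially many pairs $(\gamma,g)$ are indistinguishable from pairs with $g\sim\mathcal N(0,I_d)$ independent of $\gamma$;*

*(ii) for every key and every $x\in\{\pm1/\sqrt d\}^d$, with probability $1-\mathsf{negl}$, the phase $\gamma\langle g,x\rangle$ is within $1/P'$ of $\theta(b,\mathcal H_M(x))$ modulo $1$;*

*(iii) for every unit vector $v$, with probability $1-\mathsf{negl}$ over $M$, the likelihood ratio of $\langle g,v\rangle$ given any $\gamma$ is $1\pm\mathsf{negl}$ everywhere.*

*Proof.* Take $\ell=\lceil\sqrt d\rceil$ and $\nu\le1/(dP')$ in Assumption 2.3. Let $M\in\mathbb Z_Q^{d\times\ell}$ be uniform. For each sample, draw $\gamma$, a uniform $b\in\mathbb Z_Q^\ell$ and $e\sim\mathcal N(0,\nu^2I_d)$, and put
$$a=Mb/Q+e\bmod1,\qquad\sigma=\gamma/\sqrt d\ge\log d.$$
Draw $y\in a+\mathbb Z^d$ with probability proportional to $e^{-\|y\|^2/2\sigma^2}$, one coordinate at a time, and set $g=y/\sigma$. If $a$ has density $p$ on the torus, then the density of $y$ is $(1\pm\mathsf{negl})\,p(y)$ times that of $\mathcal N(0,\sigma^2I_d)$.

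(i) A hybrid argument over the rows of $M$ replaces all vectors $a$ by uniform ones, for which $p=1$.

(ii) Let $\mathcal H_M(x)=M^\top(\sqrt d\,x)\bmod Q$ and $\theta(b,\mathcal H)=\langle b,\mathcal H\rangle/Q$. Since $\sqrt d\,x$ is an integer vector,
$$\gamma\langle g,x\rangle=\langle y,\sqrt d\,x\rangle\equiv\theta(b,\mathcal H_M(x))+\sqrt d\,\langle e,x\rangle\pmod1.$$
The last term is Gaussian with standard deviation at most $1/(\sqrt dP')$.

(iii) The Fourier coefficient of $p$ at $\omega\in\mathbb Z^d$ is $\mathbf 1_{M^\top\omega\equiv0}\,e^{-2\pi^2\nu^2\|\omega\|^2}$. Let $\omega^\perp$ be the part of $\omega$ orthogonal to $v$. Integrating out the directions orthogonal to $v$, the likelihood ratio is $(1\pm\mathsf{negl})(1\pm\Sigma)$, where
$$\Sigma=\sum_{\omega\ne0,\ M^\top\omega\equiv0}e^{-2\pi^2(\nu^2\|\omega\|^2+\sigma^2\|\omega^\perp\|^2)}.$$
It suffices to take $\sigma=\log d$. The terms with $\omega\in Q\mathbb Z^d$ have negligible sum, because $\nu Q\ge d^{1/4}$. Every other term is present with probability $Q^{-\ell}$. Using $\|\omega\|^2\ge t^2/2-\|\omega-tv\|^2$, the sum over all of $\mathbb Z^d$ is at most
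$$\sqrt{2\pi}\,\sigma\int e^{-\pi^2\nu^2t^2}\sum_\omega e^{-2\pi^2(\sigma^2-\nu^2)\|\omega-tv\|^2}\,dt\le C\sigma/\nu.$$
Here the inner sum is a product of $d$ factors, each at most $1+\mathsf{negl}$. Thus $\mathbb E_M\Sigma$ is negligible, and Markov's inequality finishes the proof. □

# B From Periodic Models to Hardness (Theorem 4)

Write $x=x_E+\beta v$, with $\beta\ge0$ and $v\perp E$ a unit vector. The inner products $\langle x,x_j\rangle$, $j\ge2$, determine $x_E$. Hence $x_E$ takes at most $(d+1)^n$ values.

If $\beta<1/\sqrt d$, the signs of $x_E$ determine $x$, so there are at most $(d+1)^n$ such targets. Any target on which winning is possible has prior mass at most $\pi_0$. These targets therefore contribute at most $(d+1)^n\pi_0$.

Now fix a target with $\beta\ge1/\sqrt d$. All errors below are uniform in $x$, since a circuit may contain the worst $x$. As $\beta\gamma\ge\log d$,
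$$\mathbb E_{\zeta\sim\mathcal N(0,1)}\,q_{c,\gamma}(t+\beta\zeta)=1\pm\mathsf{negl}\quad\text{for all }t.\tag{B.1}$$

**Step 1: a likelihood bound.** By (B.1), $\mathbb ER_c=1\pm\mathsf{negl}$. Hence
$$\mathbb E[L_c^2/R_c]=2-\mathbb ER_c+\mathbb E[(L_c-R_c)^2/R_c]\le1+\chi+\mathsf{negl}.$$
Put $K_1=2m\chi+\log_2|\mathcal C|+\sqrt d$. Call a pair $(c,U)$ *good* if
$$\prod_kL_{a_kc}(u_k)\le2^{K_1}\prod_kR_{a_kc}(u_k).\tag{B.2}$$
By Fact 2.1 and Markov's inequality under each $\mathbb P_c$, the real pair $(c,\widehat W)$ fails to be good with probability at most $|\mathcal C|\,2^{-K_1}(1+\chi+\mathsf{negl})^m=\mathsf{negl}$.

**Step 2: a simulator.** The simulator trains the network privately and obtains $c$ and $W^{(T)}$. For each $k$ it does the following.

1. It sets $u_{k,E}=(\lambda w_k^{(T)}+\rho\xi_k)_E$.
2. It draws pairs $(\gamma,g)$ from a source until one is accepted. Put $\zeta=\langle g,v\rangle$ and $z=\langle u_{k,E},x\rangle+\beta\zeta$. The acceptance probability is $F_k/B$, where
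$$F_k=\Lambda_k(\zeta)\,\frac{q_{a_kc,\gamma}(z)}{\bar q_{a_kc}(z)}$$
and $\Lambda_k$ is the likelihood ratio of $\mathcal N(\lambda\langle w_k^{(T)},v\rangle,\rho^2)$.
3. For the accepted pair $(\gamma_k,g_k)$, it outputs $u_k=u_{k,E}+(g_k)_{E^\perp}$.

We choose $B$ as follows. We have $\Lambda_k\le\rho^{-1}\exp(\langle w_k^{(T)},v\rangle^2/2)$ and $|\langle w_k^{(T)}-w_k^{(0)},v\rangle|\le\tau$, where $\tau\le1$ in both cases of Theorem 1. We take $\tau\le1$ as a standing hypothesis of Theorem 4. Fix any constant $A$. Except with probability $d^{-A}$, all $|\langle w_k^{(T)},v\rangle|$ are $O_A(\sqrt{\log d})$, and then all $F_k$ are at most some $B=\mathsf{poly}(d)$. The simulator aborts if this fails, or if some neuron needs more than $dB$ trials. So it is efficient.

Suppose the source is Gaussian. Averaging $F_k$ over $\gamma$ leaves $\Lambda_k(\zeta)$. Thus $\mathbb EF_k=1$, the accepted $\zeta$ has the correct law, and the directions orthogonal to $V$ remain Gaussian. By Fact 2.1, $(c,U)$ has the law of $(c,\widehat W)$, up to total variation $d^{-A}+\mathsf{negl}$.

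**Step 3: changing the source.** Use the source of Lemma A.1 with $P'=mP^2$. By (i), the probability of $\mathsf{Win}(\mathcal A(U),x)$ changes by $O(d^{-A})$, including the error of computing $F_k$ approximately.

We may assume that the key satisfies (iii) for $v$. The simulator's decisions and event (B.2) depend on the source only through the pairs $(\gamma,\zeta)$. So by (iii), $(c,U)$ is still good with probability $1-O(d^{-A})$. By a union bound, all samples drawn satisfy (ii) with probability $1-\mathsf{negl}$. We restrict to these events.

**Step 4: removing the target.** Fix the key. Let $\mu_M$ be the law of $m$ independent tuples $(\gamma_k,g_k,b_k,u_{k,E})$, each consisting of a source sample and an independent standard Gaussian in $E$. Neither $\mu_M$ nor the map from these tuples to $U$ depends on $x$.

By (iii), each normalizing constant $\mathbb EF_k$ is $1\pm\mathsf{negl}$. Integrate over $W^{(0)}$ on the event that training uses $c$, and drop this condition as in Fact 2.1. With $z_k=\langle u_k,x\rangle$, the density of the simulated tuples with respect to $\mu_M$, on our events, is at most
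$$2\prod_kL_{a_kc}(u_k)\frac{q_{a_kc,\gamma_k}(z_k)}{\bar q_{a_kc}(z_k)}\le2^{K_1+1}\prod_kH_{a_kc}(u_{k,E})\,q_{a_kc,\gamma_k}(z_k).$$
The inequality is (B.2). Now $z_k=\langle u_{k,E}-g_k,x_E\rangle+\langle g_k,x\rangle$. By (ii), modulo $1/\gamma_k$, it is within $1/P'$ of
$$\widetilde z_k=\langle u_{k,E}-g_k,x_E\rangle+\theta(b_k,\mathcal H_M(x))/\gamma_k.$$
So the values of $q_{a_kc,\gamma_k}$ at $z_k$ and $\widetilde z_k$ agree within a factor $1+1/m$. The restricted law is therefore dominated by $2^{K_1+3}$ times the measure
$$\prod_kH_{a_kc}(u_{k,E})\,q_{a_kc,\gamma_k}(\widetilde z_k)\cdot\mu_M.$$
By (ii), (iii) and (B.1), this measure has mass at most $(1+1/m+\mathsf{negl})^m\le4$. Call its normalization $\mu_{M,c,J}$. It depends on $x$ only through $J=(x_E,\mathcal H_M(x))$.

**Step 5: summing.** For each fixed $M,c,J$, a guess made from a sample of $\mu_{M,c,J}$ is independent of a target drawn from the prior. It wins with probability at most $\pi_0$. Summing over all values of $c$ and $J$, and adding the targets set aside at the start,
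$$\Pr[\mathsf{Win}]\le2^{K_1+6}\,|\mathcal C|\,(d+1)^n\,2^{O(\sqrt d\log d)}\,\pi_0+O(d^{-A}).$$
The first term does not depend on $A$, and $A$ is arbitrary. □

# C Periodic Models for Trained Neurons (Theorem 5)

## C.1 Random Periodization

For an integrable $h:\mathbb R\to\mathbb R$, define
$$h^\gamma(z)=\sum_{j\in\mathbb Z}h(z+j/\gamma)-\gamma\int h.$$
This function has period $1/\gamma$ and average zero.

**Lemma C.1.** *The error $e=\mathbb E_\gamma h^\gamma-h$ satisfies $\|e\|_\infty\le C\gamma_0\|h\|_1$ and $\|e\|_2^2\le C\gamma_0\|h\|_1^2$.*

*Proof.* Substituting $t=j/\gamma$ in each term with $j\ne0$ gives $e(z)=\int h(z+t)\kappa(t)\,dt$, where
$$\kappa(t)=\frac1{\gamma_0t^2}\Big(\sum_{j\in\mathbb Z\cap[a,2a]}j-\frac32a^2\Big),\qquad a=\gamma_0|t|.$$
For $a<\frac12$ the sum is empty. In general, the bracket is the error of a Riemann sum for a function of total variation $4a$. Hence $|\kappa(t)|\le C\min\{\gamma_0,1/|t|\}$, and so $\|\kappa\|_2^2\le C\gamma_0$. Apply Young's inequality. □

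## C.2 Arbitrary Data

Let $\varrho=\rho/\lambda$, $\alpha_j=\sum_tc_{t,j}$ and $z_j=\langle u,x_j\rangle$. Then $|\alpha_j|\le\tau$ and $\|X\|_{\mathrm{op}}\|\alpha\|\le\Delta$. Define the spike
$$s(z)=\frac\lambda\varrho\,\varphi(z/\varrho).$$
It satisfies $0\le s\le0.4/\rho$ and $\|s\|_1\le1$, and its Gaussian mean $\bar s$ is at most $1$.

The next lemma uses the familiar fact that only neurons near a hyperplane change their activation [1, 6].

**Lemma C.2.** *If $\rho^3\ge n^5T^2/m$, then $\big\|L_c-1+\sum_j\alpha_j(s(z_j)-\bar s)\big\|\le C\Delta$.*

*Proof.* The hypothesis says $n^4\Delta^2\le\rho^3$. In particular, $\delta=\Delta/\varrho$ satisfies $\delta\sqrt n\le1$. Let $w,\xi$ be independent standard Gaussians and $u=\lambda w+\rho\xi$. Shifting $\xi$ gives
$$L_c(u)=\mathbb E[\Psi(D_c(w))\mid u],\qquad\Psi(D)=\exp\Big(\frac{\langle\xi,D\rangle}\varrho-\frac{\|D\|^2}{2\varrho^2}\Big).$$
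Write $\Psi(D)=1+\langle\xi,D\rangle/\varrho+\Psi_2(D)$ and $\Gamma=1+\|\xi_V\|$. For $D\in V$ with $\|D\|\le\Delta$, we have $|\Psi_2(D)|\le\delta^2\Gamma^2e^{\delta\Gamma}$. Also $\mathbb E[\Gamma^ie^{2\delta\Gamma}]\le Cn^{i/2}$ for $0\le i\le5$.

Let $\bar D(w)=\sum_j\alpha_j\mathbf 1_{\langle w,x_j\rangle>0}x_j$, which has norm at most $\Delta$. We split $L_c-1$ into four terms.

- *The main term $\mathbb E[\langle\xi,\bar D(w)\rangle/\varrho\mid u]$.* Write $w=\lambda u+\rho\xi'$ and $\xi=\rho u-\lambda\xi'$, with $\xi'$ a standard Gaussian independent of $u$. The term equals
$$\sum_j\alpha_j\big(\lambda z_j\Phi(z_j/\varrho)-\bar s\big)-\sum_j\alpha_j\big(s(z_j)-\bar s\big).$$
It has mean zero, so the first sum does too. That sum is $2\Delta$-Lipschitz in $u$, so its norm is at most $2\Delta$ by the Gaussian Poincaré inequality.

- *The term $\mathbb E[\langle\xi,D_c(w)-\bar D(w)\rangle/\varrho\mid u]$.* The integrand vanishes outside the event $\mathcal B$ that $|\langle w,x_j\rangle|\le\Delta$ for some $j$. We have $\Pr[\mathcal B]\le n\Delta$ and $\Pr[\mathcal B\mid u]\le n\Delta/\rho$. By conditional Cauchy–Schwarz, the squared norm is at most
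$$\frac{n\Delta}\rho\cdot4\delta^2\,\mathbb E[\Gamma^2\mathbf 1_{\mathcal B}]\le Cn^3\Delta^4/\rho^3.$$

- *The term $\mathbb E[\Psi_2(D_c(w))-\Psi_2(\bar D(u))\mid u]$.* The integrand vanishes unless $|\langle w,x_j\rangle|\le\varrho\Gamma$ for some $j$. Given $\xi$, this has probability at most $n\varrho\Gamma$. By Jensen's inequality, the squared norm is at most $Cn^{7/2}\Delta^4/\rho^3$.

- *The term $\mathbb E[\Psi_2(\bar D(u))\mid u]$.* With $D=\lambda\bar D(u)$, it equals $e^{\langle u,D\rangle-\|D\|^2/2}-1-\langle u,D\rangle$. Its squared norm is at most $Cn^2\Delta^4$.

Each of the last three bounds is at most $C\Delta^2$. □

*Proof of Theorem 5, case (a).* Take
$$H_c=1-\sum_{j\ge2}\alpha_j(s(z_j)-\bar s),\qquad h=-\alpha_1s,\qquad q_{c,\gamma}=1+h^\gamma.$$
The hypothesis gives $(n\tau/\rho)^2\le\rho\le\frac12$, so $|H_c-1|\le0.3$. The superlevel sets of $s$ are intervals, and an interval of length $t$ contains $\gamma t\pm1$ points of $z+\mathbb Z/\gamma$. Thus $|h^\gamma|\le\|h\|_\infty\le0.3$. These explicit functions satisfy the first two conditions of Definition 3.2, and $R_c\ge0.49$.

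With $e$ as in Lemma C.1,
$$L_c-R_c=\Big[L_c-1+\sum_j\alpha_j(s(z_j)-\bar s)\Big]+\alpha_1\bar s-(H_c-1)\,h(z_1)-H_c\,e(z_1).$$
The four squared norms are at most $Cn\tau^2$, $\tau^2$, $(n\tau/\rho)^2\tau^2/\rho\le\tau^2$ and $C\gamma_0\tau^2$, respectively. □

## C.3 Orthogonal Target

*Proof of Theorem 5, case (b).* For fixed $c$, the components along $E$ and along $x$ evolve separately. So $L_c(u)=H_c(u_E)L(\langle u,x\rangle)$, where $H_c$ and $L$ are likelihood ratios that do not depend on $x$. It remains to approximate $L$.

The coordinate along $x$ follows $z\mapsto z+c_{t,1}\mathbf 1_{z>0}$ and moves by at most $\tau$ in total. Let $L^0$ be its likelihood ratio after training, before noise. Then $L^0=1$ below $-2\tau$, and $L^0=e^{\alpha_1z-\alpha_1^2/2}$ above $2\tau$. Write
$$L^0=1+h^0+r^0,\qquad h^0=(L^0-1)\mathbf 1_{[-2\tau,2\tau]}.$$
Only starting points in $[-3\tau,3\tau]$ can end in $[-2\tau,2\tau]$, so $\|h^0\|_1\le C\tau$. Also $\|r^0\|\le C\tau$.

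For a standard Gaussian $\xi$, put $h(z)=\mathbb E\,h^0(\lambda z+\rho\xi)$ and $r(z)=\mathbb E\,r^0(\lambda z+\rho\xi)$. Then
$$L=1+h+r,\qquad h\ge-1,\qquad\|h\|_1\le C\tau,\qquad\|r\|\le C\tau.$$
The function $h$ is polynomially bounded and Lipschitz, with Gaussian tails. It is efficiently computable, because training is a translation on each cell of the grid $\frac\eta{N\sqrt m}\mathbb Z$.

We have $\tau\gamma_0\le1/\sqrt{\log d}$. So the translates of $[-2\tau,2\tau]$ by multiples of $\lambda/\gamma$ are disjoint, and $\sum_jh(z+j/\gamma)\ge-1$. For a large constant $C_1$, set
$$\varsigma=C_1\tau\gamma_0\le\tfrac12,\qquad q_{c,\gamma}=1+(1-\varsigma)h^\gamma.$$
Then $q_{c,\gamma}\ge\varsigma-2\gamma_0\|h\|_1\ge\varsigma/2$, and the second condition of Definition 3.2 holds. Lemma C.1 gives $|e|\le\varsigma/2$, so
$$\bar q_c\ge\tfrac12(\varsigma+1+h),\qquad L-\bar q_c=r+\varsigma h-(1-\varsigma)e.$$

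Let $I=\{z:|h(z)|>\frac12\}$. It has length at most $C\tau$, and it lies in $[-1,1]$ for large $d$. On $I$ we have $|r|\le C\tau\le\varsigma$. There,
$$(L-\bar q_c)^2/\bar q_c\le C\big(\varsigma+\varsigma^2(1+h)\big),$$
which integrates to at most $C\varsigma\tau$. Outside $I$ we have $\bar q_c\ge\frac14$ and $h^2\le|h|$. That region contributes at most $C(\|r\|^2+\varsigma^2\|h\|_1+\|e\|^2)$. The total is $O(\tau^2\gamma_0)$. □

# D Exhaustive Search (Theorem 2)

The function $W\mapsto f(W;x_j)$ is $1$-Lipschitz and has Gaussian mean zero. By Gaussian concentration, with probability $1-\mathsf{negl}$,
$$p_{0,j}\ge d^{-0.01}\quad\text{for all }j.\tag{D.1}$$
All $c_{t,j}$ have the sign of $y_j$, so (D.1) gives $|\alpha_j|\ge d^{-0.02}/\sqrt m$.

Add noise until $\rho=d^{-2}$, so that Lemma C.2 applies. For each point $x'$ of the cube, compute
$$S(x')=\sum_ka_k\mathbf 1_{|\langle\widehat w_k,x'\rangle|\le\rho}.$$
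By Lemma C.2 and Cauchy–Schwarz, its mean under $\mathbb P_c$ is
$$-m\sum_j\alpha_j\,\mathbb E\big[(s(z_j)-\bar s)\mathbf 1_{|\langle u,x'\rangle|\le\rho}\big]\pm Cm\Delta\sqrt\rho.$$
If $x'=\pm x_j$, the $j$-th expectation tends to $\varphi(0)(2\Phi(1)-1)>\frac14$. Otherwise $\langle u,x'\rangle$ has variance at least $2/d$ given $z_j$, and the expectation has size at most $\rho\sqrt d$. All terms of the second kind, together with the error term, total $O(\sqrt{m/d})$.

Under $\mathbb P_c$, the indicators are independent and have mean at most $C(\rho+\Delta)\le C\rho$. By Bernstein's inequality, $S(x')$ is within $O(\sqrt{m\rho d})=O(\sqrt{m/d})$ of its mean, except with probability $e^{-2d}$. Fact 2.1 permits a union bound over $c$, and $2^d|\mathcal C|e^{-2d}$ is negligible. So $|S(x')|\ge\sqrt m\,d^{-0.1}$ holds exactly for $x'\in\{\pm x_1,\dots,\pm x_n\}$. □

# E An Efficient Attack at Finer Precision (Theorem 3)

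Add noise until $\rho=m^{-1/3-\varepsilon}$. Write $x=Gx_2+\beta v$ with $v\perp x_2$ a unit vector. Then $|G|\ge1/d$ and $\beta^2\ge1-|G|\ge2/d$. Each coordinate of $v$ has the same sign as that of $x$, and size at least $(1-|G|)/(\beta\sqrt d)\ge1/d$.

The attacker outputs the signs of
$$Y=\sum_k\psi(\langle\widehat w_k,x_2\rangle)\,(\widehat w_k)_{E^\perp},\qquad\psi(z)=(z/\rho)\,e^{-z^2/2\rho^2}.$$
Under $\mathbb P_c$, the mean of $Y$ is parallel to $v$. To compute it, give a neuron $w$ the coordinates $z=\langle w,x_2\rangle$ and $\zeta=\langle w,v\rangle$. Averaged over the release noise, its contribution to $\langle Y,v\rangle$ is $\lambda\widetilde\psi(z)\zeta$, where
$$\widetilde\psi(z)=2^{-3/2}(z/\varrho)\,e^{-z^2/4\varrho^2}.$$
Let $\sigma_1=\mathbf 1_{Gz+\beta\zeta>0}$, $\sigma_2=\mathbf 1_{z>0}$ and $c_j=c_{0,j}$. Training moves $(z,\zeta)$ by $a_k(c_1G\sigma_1+c_2\sigma_2,\ c_1\beta\sigma_1)$, a vector of length at most $m^{-1/2}\le\rho$.

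Expand to fourth order. Odd orders cancel between the two values of $a_k$, so
$$\mathbb E\langle Y,v\rangle=\frac{\lambda m}2\,\mathbb E\big[\widetilde\psi''(z)\,\zeta\,(c_1G\sigma_1+c_2\sigma_2)^2\big]+O\Big(1+\frac1{m\rho^3}\Big).$$
We have $\mathbb E[\zeta\mid z]=0$ and $\mathbb E[\zeta\sigma_1\mid z]=\varphi(Gz/\beta)$, and $\widetilde\psi''$ is odd. So only the cross term survives. It equals
$$\frac{\lambda mc_1c_2G}{2\pi}\int_0^\infty\widetilde\psi''(z)\,e^{-z^2/2\beta^2}dz=-\frac{\lambda mc_1c_2G}{2\pi}\Big(\frac{2^{-3/2}}\varrho+O(\rho d)\Big).$$
The error $1+1/(m\rho^3)$ is $O(m^{-1/6}/\rho)$, and $m\ge d^{24}$. Hence for every $c$ satisfying (D.1), each coordinate of $\mathbb EY$ has size $\Omega(d^{-2.02}/\rho)$.

Under $\mathbb P_c$, each coordinate of $Y$ is a sum of independent terms with variance $O(\rho)$ and Gaussian tails. By Bernstein's inequality, except with negligible probability, it deviates from its mean by at most
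$$\sqrt{m\rho}\,\log^2d=\frac{m^{-3\varepsilon/2}\log^2d}\rho\le\frac{\log^2d}{d^3\rho}.$$
Since $|\mathcal C|=\mathsf{poly}(d)$, Fact 2.1 and a union bound show that $Y$ has the signs of $x$ or of $-x$. □
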